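# Nonparametric estimation in a mixed-effect Ornstein–Uhlenbeck model from the spike times alone

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider $N$ independent Ornstein–Uhlenbeck processes with an additive random effect in the drift, of which only the first passage times through a given threshold are recorded. These are the interspike intervals of a leaky integrate-and-fire neuron whose input is redrawn after each spike. If the random effect is bounded, we prove that the law of the passage time determines the time constant, the diffusion coefficient and the whole distribution of the random effect. When the two constants and the random effect range over known compact sets, a minimum distance estimator recovers the constants and each moment of the random effect at the rate $N^{-1/2+\eta}$, for every $\eta>0$. With a data-driven cut-off, it recovers a density of Sobolev regularity $b$ with integrated squared risk of order $(\log N)^{-2b}$. On sufficiently large Sobolev balls this rate is minimax, and it cannot be improved even if the trajectories are observed up to the threshold and both constants are known.

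**Keywords** Ornstein–Uhlenbeck process · Mixed-effect model · First passage time · Identifiability · Minimax rate · Interspike intervals

**Mathematics Subject Classification** 62G07 · 62M05 · 62G20

## 1 Introduction

Stochastic differential equations with random effects describe repeated experiments whose dynamics vary from one repetition to the next. In neuroscience they model the membrane potential of a neuron whose input changes between spikes (Picchini et al. 2008, 2010). The basic model is

$$dX_j(t)=\Big(\phi_j-\frac{X_j(t)}{\alpha}\Big)dt+\sigma\,dW_j(t),\qquad X_j(0)=0,\qquad j=1,\dots,N. \tag{1}$$

The inputs $\phi_j$ are unobserved and i.i.d. with law $\mu$. The Wiener processes $W_j$ are independent of each other and of the inputs. The $j$th trajectory ends with a spike at time

$$T_j=\inf\{t>0:\ X_j(t)\ge S\},\qquad S>0. \tag{2}$$

Existing methods for estimating $\mu$ use the trajectories. Most are parametric (see Baltazar-Larios et al. 2024 and the references there). Nonparametric estimators are due to Comte et al. (2013) and Dion (2016). They take $\alpha$ and $\sigma$ as known and observe all trajectories on a common window $[0,T]$, and their risk bounds tend to zero over Sobolev balls only if $T$ grows. In her application, Dion (2016) removes the short trajectories and truncates the others, and she leaves the treatment of unequal durations $T_j$ as an open question.

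We show that the durations are enough by themselves, even when $\alpha$ and $\sigma$ are unknown. This matters because trajectories require an intracellular electrode, whereas extracellular recordings give only spike times. The difficulty is that each $\phi_j$ produces a single number, in which the leak, the noise and the variability of the input are combined.

Estimation from spike times has been studied for a constant input (Ditlevsen and Lansky 2005; Lansky and Ditlevsen 2008). Mullowney and Iyengar (2008) include the time constant among the unknowns and find that much more data is then needed. In econometrics, Abbring (2012) identifies mixed hitting-time models driven by spectrally negative Lévy processes, and Alvarez et al. (2024) study mixtures of inverse Gaussian laws using two durations per individual. These arguments rely on the Lévy structure, which the leak destroys. Adusumilli et al. (2026) identify a prior from adaptively stopped Gaussian experiments, but there the sample mean is observed together with the stopping time. To our knowledge, neither identifiability nor a rate of estimation was known for (1)–(2) with a nonparametric $\mu$.

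For a bounded input we prove that $(\alpha,\sigma,\mu)$ is identified by the law of $T_1$. On compact parameter sets, $\alpha$, $\sigma$ and the moments of $\mu$ are estimated at nearly the parametric rate. The density of $\mu$ is estimated adaptively at the rate $(\log N)^{-2b}$, which is also the minimax rate for the complete intracellular record. It is faster than any rate attainable from trajectories observed on a fixed window.

Section 2 introduces the estimators. Section 3 states the identifiability and stability results, and Sect. 4 derives the risk bounds and the lower bounds. Section 5 is a discussion. The proofs are in Sect. 6, and the classical tools they use are recalled in Sect. 7.

## 2 Presentation of the strategy

### 2.1 Notation and assumptions

Multiplying $\phi_j$, $\sigma$ and $S$ by one positive constant does not change $T_j$. We therefore take $S$ as given, which only fixes the unit of voltage. We assume

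**(A)** $(\alpha,\sigma)$ belongs to a known compact set $K\subset(0,\infty)^2$, and $\mu$ is supported by a known compact interval $I$.

The interval $I$ may contain both subthreshold inputs ($\alpha\phi<S$) and suprathreshold inputs. The set $\Theta$ of such $\theta=(\alpha,\sigma,\mu)$ is compact, with the weak topology for $\mu$. The law of $T_1$ is $P_\theta$, and $P_N$ is the empirical law of $T_1,\dots,T_N$. We use the Wasserstein distance

$$d(P,Q)=\int_0^\infty|P([0,t])-Q([0,t])|\,dt.$$

We write $\mu^*(u)=\int e^{iux}\mu(dx)$, $m_k(\mu)=\int x^k\mu(dx)$, and $\|\cdot\|$ for the norm of $\mathbb L^2(\mathbb R)$. If $\mu$ has a density $f\in\mathbb L^2(\mathbb R)$, then $f_m$ is defined by $f_m^*=f^*\mathbf 1_{[-m,m]}$. For $b,R>0$, $\mathcal A_b(R)$ is the set of densities supported by $I$ such that $\int|f^*(u)|^2(1+u^2)^b\,du\le R$. Constants $c,C$ may change from line to line and may depend on $K$, $I$ and $S$.

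### 2.2 Initial idea

Put

$$\ell=\frac S\sigma\sqrt{\frac2\alpha},\qquad y=\ell\Big(\frac{\alpha\phi}S-1\Big). \tag{3}$$

Given $\phi_1=\phi$, the process $Y(t)=\ell(\alpha\phi-X_1(\alpha t))/S$ solves $dY=-Y\,dt+\sqrt2\,dB$ for a Wiener process $B$. It starts from $y+\ell$ and first reaches $y$ at time $T_1/\alpha$. With $D_\nu$ the parabolic cylinder function, the classical formula for this time (Siegert 1951; Alili et al. 2005) reads

$$\mathbb E\big[e^{\nu T_1/\alpha}\mid\phi_1=\phi\big]=\Phi(\nu,y,\ell):=e^{\ell y/2+\ell^2/4}\,\frac{D_\nu(y+\ell)}{D_\nu(y)},\qquad \operatorname{Re}\nu\le0. \tag{4}$$

We use two features of $\Phi$. First, its poles $\nu_1(y)<\nu_2(y)<\cdots$ increase with $y$. The first pole of one input can therefore coincide with a higher pole of another input only if the latter input is smaller. This gives a triangular system, which can be solved for $\mu$ once $\alpha$ and $\sigma$ are known.

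Second, on the positive imaginary axis $\Phi$ expands in powers of the exponentially small quantity $e^{i\pi\nu}$. We show that no bounded mixing can cancel the first exponentially small term. Its rate of decay then reveals $\alpha$. Comparing it with the second term separates a small change of $(\alpha,\sigma)$ from every change of $\mu$.

### 2.3 Estimation strategy

We use a minimum distance fit, as Deely and Kruse (1968) did for general mixtures. Let $\widehat\theta=(\widehat\alpha,\widehat\sigma,\widehat\mu)$ be the first element of a fixed dense sequence in $\Theta$ such that

$$d(P_N,P_{\widehat\theta})\le\inf_{\theta\in\Theta}d(P_N,P_\theta)+1/N. \tag{5}$$

For a cut-off $m\ge0$, the density estimator is

$$\widehat f_m(x)=\frac1{2\pi}\int_{-m}^me^{-iux}\,\widehat\mu^*(u)\,du. \tag{6}$$

## 3 Study of the inverse problem

Our main result is deterministic. It requires no density and no regularity of $\mu$.

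**Theorem 3.1** *Under (A), the map $\theta\mapsto P_\theta$ is injective. Moreover, let $\theta,\theta'\in\Theta$ and $\varepsilon=d(P_\theta,P_{\theta'})$.*

*(i) For every $\eta\in(0,1)$ and every integer $k\ge1$,*

$$|\alpha-\alpha'|+|\sigma-\sigma'|+|m_k(\mu)-m_k(\mu')|\le C_{\eta,k}\,\varepsilon^{1-\eta}. \tag{7}$$

*(ii) There are $C,\kappa>0$ such that, for all $u\in\mathbb R$,*

$$|\mu^*(u)-\mu'^*(u)|\le Ce^{C|u|}\varepsilon^\kappa. \tag{8}$$

*The constants do not depend on $\theta,\theta'$.*

Since $K$ and $I$ are arbitrary, identifiability holds among all $\alpha,\sigma>0$ and all compactly supported $\mu$. If the two constants are known, as in Dion (2016), no condition on the support is needed. In particular, Gaussian and Gamma inputs are then covered.

**Proposition 3.1** *For fixed $\alpha,\sigma>0$, the law of $T_1$ determines $\mu$ among all probability measures on $\mathbb R$.*

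## 4 Study of the estimators

### 4.1 Risk bound for the constants and the moments

**Theorem 4.1** *Under (A), for every $\eta\in(0,1)$ and every integer $k\ge1$,*

$$\sup_{\theta\in\Theta}\mathbb E_\theta\Big[(\widehat\alpha-\alpha)^2+(\widehat\sigma-\sigma)^2+(m_k(\widehat\mu)-m_k(\mu))^2\Big]\le C_{\eta,k}\,N^{-1+\eta}.$$

The estimator depends on neither $\eta$ nor $k$. Relative to the parametric order $1/N$, the unknown input distribution thus costs less than any power of $N$.

### 4.2 Selection of the cut-off

We keep the frequencies on which all models close to the fitted one agree. Let

$$\mathcal C_N=\{\theta'\in\Theta:\ d(P_{\theta'},P_{\widehat\theta})\le N^{-1/4}\},$$

$$\widehat m=\max\Big\{m\in\{0,\dots,\lfloor\log^2N\rfloor\}:\ \sup_{\theta'\in\mathcal C_N}\int_{-m}^m|\mu'^*(u)-\widehat\mu^*(u)|^2du\le e^{-\sqrt{\log N}}\Big\}. \tag{9}$$

This rule uses neither the regularity of $f$ nor the constants of Theorem 3.1.

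**Theorem 4.2** *Under (A), there are $c,C,N_0>0$ such that, for $N\ge N_0$ and whenever $\mu$ has a density $f\in\mathbb L^2(\mathbb R)$,*

$$\mathbb E_\theta\big[\|\widehat f_{\widehat m}-f\|^2\big]\le\|f-f_{c\log N}\|^2+Ce^{-\sqrt{\log N}}.$$

*In particular, for all $b,R>0$, the risk is at most $C_{b,R}(\log N)^{-2b}$, uniformly over $(\alpha,\sigma)\in K$ and $f\in\mathcal A_b(R)$.*

### 4.3 Lower bounds

**Theorem 4.3** *Let $\alpha,\sigma$ be known and let $b>0$. Assume that $R$ is large enough for $\mathcal A_b(R')$ to contain a density in $\mathcal C^\infty(\mathbb R)$ for some $R'<R$. Then, for some $c>0$ and all large $N$,*

$$\inf_{\widehat f}\sup_{f\in\mathcal A_b(R)}\mathbb E\big[\|\widehat f-f\|^2\big]\ge c\,(\log N)^{-2b},$$

*where the infimum is over all estimators based on $(X_j(t),\,0\le t\le T_j)_{j\le N}$. For estimators based on $(X_j(t),\,0\le t\le T)_{j\le N}$ with $T$ fixed, the bound becomes $c\,(\log\log N/\log N)^{2b}$.*

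By Theorems 4.2 and 4.3, spike times with unknown constants give the same minimax rate as complete trajectories with known constants. The fixed-window bound is the one known for Gaussian deconvolution of a compactly supported density (Meister 2007), and we include it for comparison. It shows that, in terms of rates, the durations are more informative than trajectories truncated to a common window.

## 5 Discussion

With a bounded input, the interspike interval distribution separates the leak, the noise and the variability of the input. Recording the potential between spikes may improve the constant in the risk for $f$, but it cannot improve the rate.

Some restriction on the tails of $\mu$ is natural when $\sigma$ is unknown. Without leak and with $\phi>0$, the density of $T_1$ is proportional to $t^{-3/2}\exp\{-(S^2/t+\phi^2t)/(2\sigma^2)\}$. Since $e^{c/t}$ is completely monotone for $c>0$, this density is also a mixture, over unbounded inputs, of the corresponding densities with any smaller $\sigma$. We do not know the exact tail condition when there is a leak.

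We also do not know whether $\eta$ can be removed from Theorem 4.1. Our constants come from a compactness argument and may be large. The computation of (5) and (9), and their behaviour for a few hundred spikes, are not studied here.

## 6 Appendix 1: Proofs

Let $\rho$ be the law of $y$ in (3) when $\phi\sim\mu$. Under (A), $\ell$ stays in a compact interval $[\ell_-,\ell_+]\subset(0,\infty)$ and $\rho$ is supported by a fixed interval $J=[-a,a]$. For a signed measure $h$ on $J$, put

$$\langle h,g\rangle=\int g(y)\,h(dy),\qquad \widetilde h(\xi)=\langle h,e^{\xi y}\rangle,\qquad \|h\|_*=\sup_{\xi\in\mathbb C}e^{-|\xi|^2/2}|\widetilde h(\xi)|.$$

A probability measure $\rho$ on $J$ satisfies $1\le\|\rho\|_*\le e^{a^2/2}$. Weak convergence of such measures implies convergence for $\|\cdot\|_*$. For an entire function $F$, Cauchy's inequality on the circle of radius $\sqrt j$ gives

$$|F(\xi)|\le Me^{|\xi|^2/2}\ \text{ on }\mathbb C\quad\Longrightarrow\quad|F^{(j)}(0)|\le M(ej)^{j/2}. \tag{10}$$

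### 6.1 The poles of the Laplace transform

The following facts are standard Sturm–Liouville theory.

**Lemma 6.1** *For real $y$, the zeros of $\nu\mapsto D_\nu(y)$ are simple and form a sequence $\nu_1(y)<\nu_2(y)<\cdots$ with $\nu_k(y)>k-1$. Each $\nu_k$ is real analytic with $\nu_k'>0$. Also $\nu_1(0)=1$ and $\nu_1(+\infty)=+\infty$. The residue $c_k(y,\ell)$ of $\Phi$ at $\nu_k(y)$ is real analytic, and $c_1(y,\ell)\neq0$ for $\ell>0$. Formula (4) holds for $\operatorname{Re}\nu<\nu_1(y)$.*

*Proof* Let $\mathcal H=-\partial_x^2+x^2/4-1/2$. The function $D_\nu$ spans the solutions of $\mathcal HD=\nu D$ that are square integrable at $+\infty$. The zeros are therefore the Dirichlet eigenvalues of $\mathcal H$ on $(y,\infty)$.

On the whole line the eigenvalues are $0,1,2,\dots$ The min–max principle shows that $\nu_k$ is continuous, that $\nu_k\ge k-1$, and that $\nu_1(y)\ge y^2/4-1/2$ for $y\ge0$. At a zero, Green's identity gives

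$$\int_y^\infty D_\nu^2=-D_\nu'(y)\,\partial_\nu D_\nu(y).$$

Hence the zero is simple, $\nu_k$ is analytic, and $\nu_k'=D_\nu'(y)^2/\int_y^\infty D_\nu^2>0$. In particular $\nu_k>k-1$.

The first eigenfunction has no zero in $(y,\infty)$, so $c_1\ne0$. Since $D_1(x)=xe^{-x^2/4}$, we have $\nu_1(0)=1$. Finally, the Laplace transform of a positive measure is singular at its abscissa of convergence (Widder 1941, Chap. II), which gives the last assertion. □

By Lemma 6.1 and compactness,

$$\sup_{\theta\in\Theta}\mathbb E_\theta\big[e^{cT_1}\big]<\infty\quad\text{for some }c>0. \tag{11}$$

Together with (4), this shows that $\theta\mapsto P_\theta$ is continuous for $d$.

### 6.2 Inversion when the constants are known

**Lemma 6.2** *There are $C,\kappa_0>0$ with the following property. Let $\ell\in[\ell_-,\ell_+]$, let $h$ be a signed measure on $J$ with $|h|(J)\le2$, and put $F(\nu)=\langle h,\Phi(\nu,\cdot,\ell)\rangle$. Then, for $u\in\mathbb R$,*

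$$|\widetilde h(iu)|\le Ce^{|u|/2}\Big(\sup_{[-2,-1]}|F|\Big)^{\kappa_0}.$$

*Proof* All constants below are uniform in $\ell$, $h$, $u$ and in the parameter $M>0$.

*Step 1: the triangular system.* Let $\Lambda=\nu_1(a+3)$ and fix an integer $k_0\ge\Lambda+2$, so that $\nu_k>\Lambda+2$ for $k>k_0$. The maps $\psi_k=\nu_1^{-1}\circ\nu_k$ are analytic and increasing on $\mathbb R$, and $\psi_k(y)\ge\psi_2(y)>y$ for $k\ge2$. The iterates of $\psi_2$ tend to $+\infty$. So there is $n$ such that every composition of $n$ maps $\psi_k$, $k\ge2$, sends $J$ into $[a+3,\infty)$. Define

$$\mathcal Bg=\sum_{k=2}^{k_0}\frac{c_k}{c_1}\,g\circ\psi_k.$$

Take $g(z)=e^{iuz}\chi(z)$, where

$$\chi(z)=\sqrt{M/\pi}\int_{-\infty}^{a+1}e^{-M(z-x)^2}dx.$$

The function $\chi$ is entire and $|\chi(z)|\le e^{M(\operatorname{Im}z)^2}\chi(\operatorname{Re}z)$. Moreover $1-\chi\le e^{-M}$ on $J$ and $\chi\le e^{-M}$ on $[a+2,\infty)$. Set

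$$G=\Big(\sum_{j<n}(-\mathcal B)^j(g/c_1)\Big)\circ\nu_1^{-1}.$$

For $y\in J$, a telescoping sum gives

$$\sum_{k\le k_0}c_k(y,\ell)\,G(\nu_k(y))=g(y)-c_1(y,\ell)\,(-\mathcal B)^n(g/c_1)(y)=e^{iuy}+O(e^{-M}). \tag{12}$$

*Step 2: a contour integral.* The function $G$ is a finite sum of terms $w_i\cdot(g\circ\varphi_i)$. The $w_i$ and $\varphi_i$ are real analytic and independent of $M$ and $u$, and $\varphi_i\ge\nu_1^{-1}$. For small $\tau>0$ they are holomorphic near the rectangle

$$\mathcal R=[\nu_1(-a-1),\Lambda+1]+i[-\tau,\tau].$$

Decreasing $\tau$, we have $|\operatorname{Im}\varphi_i|\le1/2$ on $\mathcal R$, and $\operatorname{Re}\varphi_i\ge a+2$ where $\operatorname{Re}\nu\ge\Lambda$. Thus $|G|\le Ce^{|u|/2+M/4}$ on $\mathcal R$, and $|G|\le Ce^{|u|/2-3M/4}$ on $\mathcal R\cap\{\operatorname{Re}\nu\ge\Lambda\}$.

Let $\Gamma$ be the positively oriented boundary of $\mathcal R$ without its right side. Given $y\in J$, choose $\Lambda_y\in[\Lambda,\Lambda+1]$ at distance at least $1/(3k_0)$ from all the $\nu_k(y)$. Apply the residue theorem to $G\Phi$ on $\mathcal R\cap\{\operatorname{Re}\nu\le\Lambda_y\}$. By compactness, $\Phi$ is uniformly bounded on the boundary of this set and on $\Gamma$. The terms of (12) with $\nu_k(y)>\Lambda_y$ are $O(e^{-M})$. Therefore

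$$e^{iuy}=\frac1{2\pi i}\int_\Gamma G(\nu)\Phi(\nu,y,\ell)\,d\nu+O\big(e^{|u|/2-3M/4}\big).$$

Integrating against $h$ gives

$$|\widetilde h(iu)|\le Ce^{|u|/2}\Big(e^{M/4}\sup_\Gamma|F|+e^{-3M/4}\Big).$$

*Step 3: conclusion.* Let $\epsilon=\sup_{[-2,-1]}|F|$; we may assume $\epsilon<1$. On the domain $\mathbb C\setminus[\nu_1(-a),\infty)$, which contains $\Gamma$, the function $F$ is holomorphic and locally bounded, uniformly in $h$ and $\ell$. Theorem 7.1 gives $\sup_\Gamma|F|\le C\epsilon^{\kappa_1}$ for some $\kappa_1>0$. Take $e^{-M}=\epsilon^{\kappa_1}$, or let $M\to\infty$ if $\epsilon=0$. □

### 6.3 Expansion at high frequency

Let $\Sigma=\mathbb C\setminus(-\infty,0]$. Square roots are principal, and $L$ is a large parameter. We need the following form of the Liouville–Green approximation.

**Lemma 6.3** *For each compact $Z\subset\Sigma$ there is $\delta>0$ such that, for large $L$, $\nu\in LZ$ and complex $|x|\le\delta\sqrt L$, we have $D_{-\nu-1}(x)\ne0$ and*

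$$\Big|\frac{D_{-\nu-1}'(x)}{D_{-\nu-1}(x)}+\sqrt{\nu+1/2+x^2/4}\Big|\le1.$$

*Proof* Write $D=D_{-\nu-1}$ and $V=\nu+1/2+x^2/4$, so that $D''=VD$. Consider a line $x=s+iv$, $s\in\mathbb R$, with $|v|\le\delta\sqrt L$.

The number $\nu+s^2/4$ has modulus at least $c(L+s^2)$, and its argument is bounded away from $\pm\pi$. It differs from $V$ by at most $1/2+C\delta(L+s^2)$. For small $\delta$ and large $L$, it follows that $\operatorname{Re}\sqrt V\ge c\sqrt L$ and $|(\sqrt V)'|\le C$ on the line.

The function $z=-D'/D-\sqrt V$ tends to $0$ as $s\to+\infty$, by (21) below. It solves

$$z'=2\sqrt V\,z+z^2-(\sqrt V)'.$$

Wherever $|z|=1$, we thus have $\frac12\frac d{ds}|z|^2\ge2c\sqrt L-1-C>0$. This is impossible at the largest $s$ with $|z|=1$, so there is no such $s$. Hence $|z|<1$ on the whole line, and in particular $D$ has no zero on it. □

Put $E(y)=D_{-\nu-1}(-iy)$ and

$$q=e^{i\pi\nu},\qquad w=e^{\ell y/2+\ell^2/4},\qquad Q_\pm=\frac{E(\pm(y+\ell))}{E(\pm y)},\qquad r=-\frac{E(-y)}{E(y)}.$$

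By the connection formula (22), $D_\nu(y)$ is proportional to $E(y)+qE(-y)$. Hence $\Phi=w(Q_+-qrQ_-)/(1-qr)$, and for every $n\ge1$,

$$\Phi=\sum_{j<n}q^jA_j+q^n\frac{A_n}{1-qr},\qquad A_0=wQ_+,\qquad A_j=w(Q_+-Q_-)r^j\quad(j\ge1). \tag{13}$$

Write $\nu=L\zeta$ with $\zeta\in Z$, and $y=\sqrt L\,t$ with $|t|\le\delta$. We decrease $\delta$ whenever needed. Let $p(\zeta,t)=\sqrt{\zeta-t^2/4}$. Lemma 6.3 gives $E'(y)/E(y)=i\sqrt L\,p+O(1)$. By integration, for $\ell$ in a bounded subset of $\mathbb C$,

$$\log Q_\pm=\pm i\ell\sqrt L\,p+O(1),\qquad \log(-r)=-2iL\int_0^tp(\zeta,x)\,dx+O(|y|).$$

Consequently each $A_n$, as a function of $y$, is holomorphic and satisfies a bound of the form

$$|g(y)|\le e^{C\sqrt L(1+|y|)},\qquad|y|\le\delta\sqrt L. \tag{14}$$

If $Z$ lies in the open upper half-plane, then $|qr|\le1/2$ for small $\delta$, so $A_n/(1-qr)$ and $\Phi$ also satisfy (14). By Cauchy's inequalities, so do the derivatives of any fixed order in $(\nu,\ell)$ of all these functions.

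Now let $Z$ lie in the open upper half-plane, $\ell\in[\ell_-,\ell_+]$ and $n\ge1$. Then $\operatorname{Im}p\ge c$, so $|Q_+/Q_-|\le e^{-c\sqrt L}$. Thus $A_n$ has a holomorphic logarithm. As $L\to\infty$, uniformly in $\zeta$, $t$ and $\ell$,

$$L^{-1}\log A_n\to\Psi_n(\zeta,t):=-2in\int_0^tp(\zeta,x)\,dx,\qquad L^{-1/2}\partial_\ell\log A_n\to\frac t2-ip(\zeta,t). \tag{15}$$

For the second limit we used $\partial_\ell\log Q_\pm=\pm(E'/E)(\pm(y+\ell))$. By holomorphy, the first limit may be differentiated in $(\zeta,t)$.

### 6.4 Separation of the terms of the expansion

In this subsection $L\to\infty$ along a sequence, and measures and functions may depend on $L$. We use three definitions.

- A sequence $h$ of signed measures on $J$ is *tame* if $|h|(J)\le e^{2L}$ and $\|h\|_*\le L^2$ for large $L$.
- A sequence of functions $B$ is *moderate* if, for each compact $Z\subset\Sigma$, $B$ is holomorphic near $Z$ for large $L$ and $\sup_Z|B|\le e^{o(L)}$.
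- A moderate sequence is *negligible* if, for each compact $Z\subset\Sigma$, there is $c>0$ with $\sup_Z|B|\le e^{-cL}$ for large $L$.

By Theorem 7.1, a moderate sequence that is exponentially small on one segment is negligible.

**Lemma 6.4** *If $h$ is tame, then $|\langle h,g\rangle|\le e^{o(L)}$, uniformly over the holomorphic functions $g$ satisfying (14) with given $C$ and $\delta$.*

*Proof* Fix $0<\tau<\delta$. For large $L$, the Taylor coefficients of $g$ satisfy $|g_j|\le e^{2C\tau L}(\tau\sqrt L)^{-j}$. For $j\le\tau^2L/16$, (10) gives

$$|\langle h,y^j\rangle|\le L^2(ej)^{j/2}\le L^2(\tau\sqrt L/2)^j.$$

For larger $j$ we use $|\langle h,y^j\rangle|\le e^{2L}a^j$, and the sum of the corresponding terms tends to $0$. Hence $|\langle h,g\rangle|\le3L^2e^{2C\tau L}$ for large $L$, and $\tau$ is arbitrary. □

The next lemma is in the spirit of the uniqueness theorems of Watson and Carlson.

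**Lemma 6.5** *Let $0=\beta_0<\dots<\beta_n$ and $\eta>0$, and let $B_0,\dots,B_{n-1}$ be moderate. Suppose that for each $s>0$, for large $L$ and uniformly in $x\in[s,2s]$,*

$$\Big|\sum_{j<n}e^{-\beta_jLx}B_j(ix)\Big|\le e^{-\eta L}+e^{-\beta_nLx+o(L)}. \tag{16}$$

*Then $B_0,\dots,B_{n-1}$ are negligible.*

*Proof* We first show that for a negligible $B$ there is $c>0$ such that

$$\sup_{i[s,2s]}|B|\le e^{-c\sqrt s\,L+o(L)}\qquad\text{for each }s\in(0,1]. \tag{17}$$

The map $z=(\sqrt\zeta-1)/(\sqrt\zeta+1)$ sends $\Sigma$ onto the unit disc and sends $i[s,2s]$ into $\{|z|\le1-\sqrt s/5\}$. On $|z|\le1/2$ we have $|B|\le e^{-c'L}$. Apply Hadamard's three-circles theorem, let $L\to\infty$, and then let the outer radius tend to $1$. For $1/2\le\varrho<1$ this gives

$$\limsup L^{-1}\log\sup_{|z|\le\varrho}|B|\le-c'\,\frac{\log(1/\varrho)}{\log2}\le-c'(1-\varrho),$$

which proves (17).

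Suppose now that $B_0,\dots,B_{j-1}$ are negligible, for some $j\ge0$. By (16) and (17),

$$\sup_{i[s,2s]}|B_j|\le e^{o(L)}\Big(e^{(2s\beta_j-\eta)L}+e^{(2s\beta_j-c\sqrt s)L}+e^{-(\beta_{j+1}-\beta_j)sL}\Big).$$

For a small fixed $s$, all three exponents are negative. So $B_j$ is negligible. □

The following lemma says that, after a suitable exponential tilt, tame measures act like point masses. The use of Gaussian weights for such a localization is borrowed from analytic microlocal analysis (Sjöstrand 1982).

**Lemma 6.6** *Let $h_1,h_2$ be tame with $\max_i\|h_i\|_*\ge1$, and let $U\subset\mathbb C$ be a closed disc. Along a subsequence, there are $\xi_L,y_L\in\mathbb C$ such that*

$$\xi_L/\sqrt L\to\xi_\infty\in U,\qquad y_L=o(\sqrt L),\qquad M_L:=\max_i|\widetilde h_i(\xi_L)|\ge e^{-o(L)},$$

*with the following property. Let $G_L$ be holomorphic on $|z|\le\delta\sqrt L$ with $|G_L(z)|\le Ce^{|z|^2/32}$, and suppose that $G_L$ converges locally uniformly to a constant $g$. Then*

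$$\int e^{\xi_Ly}G_L(y-y_L)\,h_i(dy)=g\,\widetilde h_i(\xi_L)+o(M_L),\qquad i=1,2.$$

*Proof* Let $M(\xi)=\max_i|\widetilde h_i(\xi)|$. We have $M(\xi)\le e^{2L+a|\xi|}$ on $\mathbb C$. By Lemma 6.4, $M\le e^{o(L)}$ on every disc $|\xi|\le C\sqrt L$. The first bound and the hypothesis imply $\max_{|\xi|\le3\sqrt L}M\ge1$. Theorem 7.1, applied to $\widetilde h_i(\sqrt L\,\cdot)$, then provides $\xi_L^0\in\sqrt L\,U$ with $M(\xi_L^0)\ge e^{-o(L)}$. Pass to a subsequence along which $\xi_L^0/\sqrt L$ converges.

Let $\xi_L$ maximize $M(\xi)e^{-|\xi-\xi_L^0|^2/2}$ over $\mathbb C$, and put $y_L=\overline{\xi_L-\xi_L^0}$. Then $M_L\ge e^{|y_L|^2/2}M(\xi_L^0)$. The first bound on $M$ gives $y_L=O(\sqrt L)$, and the second then gives $y_L=o(\sqrt L)$. Maximality means that

$$|e^{-xy_L}\,\widetilde h_i(\xi_L+x)|\le M_Le^{|x|^2/2},\qquad x\in\mathbb C.$$

By (10),

$$\Big|\int e^{\xi_Ly}(y-y_L)^j\,h_i(dy)\Big|\le M_L(ej)^{j/2}.$$

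Expand $G_L(z)=\sum_jG_{L,j}z^j$ and integrate term by term. The term $j=0$ is $g\,\widetilde h_i(\xi_L)+o(M_L)$.

For $1\le j\le\delta^2L/16$, Cauchy's inequality with radius $4\sqrt j$ gives $|G_{L,j}|(ej)^{j/2}\le C(e/4)^j$. Since $G_{L,j}\to0$ for each $j\ge1$, dominated convergence shows that these terms sum to $o(M_L)$.

For $j>\delta^2L/16$ we use the radius $\delta\sqrt L$. These terms sum to at most

$$e^{CL}\sum_{j>\delta^2L/16}\Big(\frac{a+|y_L|}{\delta\sqrt L}\Big)^j.$$

The ratio tends to $0$, so this is at most $e^{-L}=o(M_L)$ for large $L$. □

**Lemma 6.7** *Let $h$ be tame, let $\rho$ be a sequence of probability measures on $J$, and let $\ell\in[\ell_-,\ell_+]$ and $v_1,v_2\in[-1,1]$ be sequences with $\max(|v_1|,|v_2|,\|h\|_*)\ge1$. Put $\mathcal V=v_1\nu\partial_\nu+v_2\partial_\ell$ and, with $\nu=L\zeta$,*

$$B_n(\zeta)=\langle h,A_n\rangle+\langle\rho,\,q^{-n}\mathcal V(q^nA_n)\rangle,\qquad n\ge0. \tag{18}$$

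*Then each $B_n$ is moderate, and $B_1,B_2$ are not both negligible. If $v_1=v_2=0$, then $B_1$ is not negligible.*

*Proof* We have $q^{-n}\mathcal V(q^nA_n)=\mathcal VA_n+i\pi nv_1\nu A_n$. So $B_n$ is moderate by (14) and Lemma 6.4.

Let $\gamma=|v_1|L+|v_2|\sqrt L$, and write $(v_1L,v_2\sqrt L)=\gamma(e_1,e_2)$ with $e_1,e_2$ real and $|e_1|+|e_2|=1$. Along a subsequence, $(e_1,e_2)\to(e_1^0,e_2^0)$. Apply Lemma 6.6 to $h_1=h$ and $h_2=\gamma\rho$. Choose $U$ such that $i\xi/2$ lies in the open first quadrant for all $\xi\in U$, and put $\omega=i\xi_\infty/2$.

Fix $n\in\{1,2\}$. By (15), locally uniformly in the upper half-plane,

$$L^{-1/2}\big(\partial_y\log A_n(L\zeta,y_L,\ell)-\xi_L\big)\to-2in\sqrt\zeta+2i\omega.$$

By Hurwitz's theorem, the left side vanishes at some $\zeta_{n,L}\to\omega^2/n^2$. From now on take $\zeta=\zeta_{n,L}$, and set

$$G_L(z)=e^{-\xi_Lz}\,A_n(y_L+z)/A_n(y_L).$$

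The function $\log G_L$ and its first derivative vanish at $0$. By (15), its second derivative is $int/(2p)+o(1)$, where $t=(y_L+z)/\sqrt L$. For small $\delta$, it follows that $|G_L(z)|\le e^{|z|^2/32}$ on $|z|\le\delta\sqrt L$, and that $G_L\to1$ locally uniformly.

Next, $q^{-n}\mathcal V(q^nA_n)=\gamma A_nH_L$, where

$$H_L=e_1\big(i\pi n\zeta+\zeta\partial_\zeta(L^{-1}\log A_n)\big)+e_2L^{-1/2}\partial_\ell\log A_n.$$

By (15), $H_L(y_L+z)$ is bounded on $|z|\le\delta\sqrt L$. Since $\Psi_n(\zeta,0)=0$, it converges locally uniformly to $g/n$, where

$$g=i\omega(\pi\omega e_1^0-e_2^0).$$

We have $g\ne0$, because $\omega$ is not real while $e_1^0,e_2^0$ are real and not both zero.

Lemma 6.6, applied to $G_L$ and to $G_L\,H_L(y_L+\cdot)$, yields

$$B_n(\zeta_{n,L})=A_n(y_L)e^{-\xi_Ly_L}\Big(\widetilde h_1(\xi_L)+\frac gn\,\widetilde h_2(\xi_L)+o(M_L)\Big).$$

By (15), the logarithm of the modulus of the prefactor is $o(L)$. Also $M_L\ge e^{-o(L)}$. If $B_n$ is negligible, we conclude that

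$$\widetilde h_1(\xi_L)+\frac gn\,\widetilde h_2(\xi_L)=o(M_L).$$

If this holds for both $n=1$ and $n=2$, then both $\widetilde h_i(\xi_L)$ are $o(M_L)$, which contradicts the definition of $M_L$. If $v_1=v_2=0$, then $h_2=0$ and $n=1$ already gives the contradiction. □

### 6.5 Proof of Theorem 3.1

*Injectivity.* Suppose that $P_\theta=P_{\theta'}$. We may assume $\lambda=\alpha'/\alpha\ge1$. By (4),

$$\langle\rho,\Phi(\nu,\cdot,\ell)\rangle=\langle\rho',\Phi(\lambda\nu,\cdot,\ell')\rangle,\qquad\operatorname{Re}\nu\le0. \tag{19}$$

Assume that $\lambda>1$. With $\nu=L\zeta$, consider the moderate sequences

$$B_0=\langle\rho,A_0(\nu,\cdot,\ell)\rangle-\langle\rho',A_0(\lambda\nu,\cdot,\ell')\rangle,\qquad B_1=\langle\rho,A_1(\nu,\cdot,\ell)\rangle.$$

Insert (13) into (19), with $n=2$ on the left and $n=1$ on the right. Locally uniformly in $x>0$,

$$|B_0(ix)+e^{-\pi Lx}B_1(ix)|\le e^{-\pi\min(2,\lambda)Lx+o(L)}.$$

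By Lemma 6.5, $B_1$ is negligible. This contradicts Lemma 6.7 with $h=\rho$ and $v_1=v_2=0$. Hence $\alpha=\alpha'$.

Lemma 6.3 gives $\log\Phi(-L,y,\ell)=-\ell\sqrt L+O(1)$, uniformly in $y\in J$. So (19) forces $\ell=\ell'$. Lemma 6.2 then gives $\rho=\rho'$, and therefore $\theta=\theta'$.

*Proof of (i).* Put

$$\Delta=\max\big(|\alpha'/\alpha-1|,\ |\ell'-\ell|,\ \|\rho'-\rho\|_*\big).$$

We claim that, for each $\eta\in(0,1/2)$,

$$\Delta^{1+2\eta}\le C_\eta\,\varepsilon. \tag{20}$$

If not, there is a sequence of pairs $(\theta,\theta')$ with $\Delta>0$ and $\varepsilon=o(\Delta^{1+2\eta})$. Since $\Delta$ is bounded, $\varepsilon\to0$. Compactness, continuity and injectivity then give $\Delta\to0$. Set

$$L=\log(1/\Delta),\qquad v_1=\frac{\alpha'/\alpha-1}\Delta,\qquad v_2=\frac{\ell'-\ell}\Delta,\qquad h=\frac{\rho'-\rho}\Delta.$$

Then $h$ is tame and $\max(|v_1|,|v_2|,\|h\|_*)=1$.

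Fix $s>0$ and let $\nu=iLx$ with $x\in[s,2s]$. By (4), Taylor's formula in $(\nu,\ell)$, and the bound (14) for the second derivatives of $\Phi$,

$$\frac1\Delta\int e^{\nu t/\alpha}(P_{\theta'}-P_\theta)(dt)=\langle h,\Phi\rangle+\langle\rho',\mathcal V\Phi\rangle+O\big(\Delta e^{C\sqrt L}\big),$$

where $\Phi=\Phi(\nu,\cdot,\ell)$. The left side has modulus at most $|\nu|\varepsilon/(\alpha\Delta)\le CLe^{-2\eta L}$. Hence, for large $L$,

$$|\langle h,\Phi\rangle+\langle\rho',\mathcal V\Phi\rangle|\le e^{-\eta L}.$$

Insert (13) with $n=3$, and define $B_0,B_1,B_2$ by (18) with $\rho'$ in place of $\rho$. By (14) and Lemma 6.4, the remainder contributes at most $e^{-3\pi Lx+o(L)}$. So (16) holds with $\beta_j=j\pi$. By Lemma 6.5, both $B_1$ and $B_2$ are negligible, which contradicts Lemma 6.7. This proves (20).

By (3), $\sigma=(S/\ell)\sqrt{2/\alpha}$ and $\phi=(S/\alpha)(1+y/\ell)$. By (10), $|\langle\rho'-\rho,y^j\rangle|\le(ej)^{j/2}\Delta$. The left side of (7) is therefore at most $C_k\Delta$. Since $\varepsilon$ is bounded and $\eta$ is arbitrary in (20), inequality (7) follows.

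*Proof of (ii).* Let $\nu\in[-2,-1]$. The function $t\mapsto e^{\nu t/\alpha}$ is Lipschitz on $[0,\infty)$, and $\Phi$ is smooth for negative $\nu$. By (4) and (20),

$$|\langle\rho'-\rho,\Phi(\nu,\cdot,\ell)\rangle|\le C\varepsilon+C\Delta\le C\varepsilon^{1/2}.$$

Lemma 6.2 gives $|\widetilde{\rho'}(iu)-\widetilde\rho(iu)|\le Ce^{|u|/2}\varepsilon^{\kappa_0/2}$. Finally,

$$\mu^*(u)=e^{iuS/\alpha}\,\widetilde\rho\big(iuS/(\alpha\ell)\big),$$

and replacing $(\alpha,\ell)$ by $(\alpha',\ell')$ changes the right side by at most $C|u|\Delta$. This proves (8). □

### 6.6 Proof of Proposition 3.1

Fix $\ell$ and $\Lambda>0$. We first show that $|\Phi(\nu,y,\ell)|\le C/|\operatorname{Im}\nu|$ for all $y\in\mathbb R$ and all non-real $|\nu|\le\Lambda$. Choose $y_\Lambda$ with $\nu_1(y_\Lambda)>\Lambda$. The time $T_1$ decreases pathwise with the input, so $|\Phi(\nu,y,\ell)|\le\Phi(\Lambda,y_\Lambda,\ell)$ for $y\ge y_\Lambda$.

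For $y\le y_\Lambda$, let $V=D_\nu/D_\nu(y)$, and fix a smooth compactly supported $\chi$ with $\chi(0)=1$. Then $V-\chi(\cdot-y)$ belongs to the domain of the self-adjoint Dirichlet operator $\mathcal H$ on $(y,\infty)$. The resolvent bound gives

$$\|V\|_{\mathbb L^2(y,\infty)}\le C(1+y^2)/|\operatorname{Im}\nu|.$$

The differential equation and Sobolev's inequality on $[y,y+\ell]$ then give $|V(y+\ell)|\le C(1+y^2)^2/|\operatorname{Im}\nu|$. The factor $e^{\ell y/2}$ in (4) absorbs the polynomial, which proves the claim.

It follows that $|c_k(y,\ell)|\le C$ whenever $\nu_k(y)<\Lambda$. There are at most $\Lambda+1$ such indices. The function

$$\Phi(\nu,y,\ell)-\sum_{k:\ \nu_k(y)<\Lambda}\frac{c_k(y,\ell)}{\nu-\nu_k(y)}$$

is holomorphic in $|\nu|<\Lambda$ and bounded by $C/|\operatorname{Im}\nu|$. Apply the maximum principle to its product with $\nu^2-\Lambda_1^2$ on $|\nu|\le\Lambda_1$, for $\Lambda_1<\Lambda$. This shows that it is locally bounded, uniformly in $y$.

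Suppose that $\rho$ and $\rho'$ give the same law of $T_1$, and put $h=\rho-\rho'$. By analytic continuation, $\langle h,\Phi\rangle=0$ off the real axis. Let $h_k$ be the image of the measure $c_kh$ under $\nu_k$. The Cauchy transform of the restriction of $\sum_kh_k$ to $(0,\Lambda)$ then extends holomorphically to $|\nu|<\Lambda$. By Stieltjes inversion, and since $\Lambda$ is arbitrary, $\sum_kh_k=0$.

If $h\ne0$, let $y_0\ge-\infty$ be the infimum of its support. The $h_k$ with $k\ge2$ are carried by $[\nu_2(y_0),\infty)$, where $\nu_2(-\infty)\ge1$ is understood as a limit. So $c_1h$ vanishes on $\{y:\nu_1(y)<\nu_2(y_0)\}=(-\infty,y_1)$. If $y_0$ is finite, then $y_1>y_0$. If $y_0=-\infty$, then $y_1\ge0$ because $\nu_1(0)=1$. As $c_1\neq0$, both cases contradict the definition of $y_0$. □

### 6.7 Proofs of Theorems 4.1 and 4.2

By Minkowski's inequality and (11),

$$\big(\mathbb E_\theta[d(P_N,P_\theta)^2]\big)^{1/2}\le N^{-1/2}\int_0^\infty P_\theta((t,\infty))^{1/2}dt\le CN^{-1/2}.$$

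By (5), $\widehat\varepsilon:=d(P_{\widehat\theta},P_\theta)\le2d(P_N,P_\theta)+1/N$. So $\mathbb E_\theta[\widehat\varepsilon^{\,2}]\le C/N$. Theorem 4.1 follows from (7) and Jensen's inequality.

By (8), the supremum in (9) is at most $2mC^2e^{2Cm}N^{-\kappa/2}$. Hence $\widehat m\ge c\log N$ for $N\ge N_0$, whatever the sample. Plancherel's formula gives

$$\|\widehat f_{\widehat m}-f\|^2\le\|f-f_{c\log N}\|^2+\frac1{2\pi}\int_{-\widehat m}^{\widehat m}|\widehat\mu^*(u)-\mu^*(u)|^2du.$$

If $\theta\in\mathcal C_N$, the integral is at most $e^{-\sqrt{\log N}}$. It is always at most $8\log^2N$, and $\mathbb P_\theta(\theta\notin\mathcal C_N)\le CN^{-1/2}$ by Markov's inequality. This proves the first bound of Theorem 4.2. The second follows from $\|f-f_m\|^2\le Rm^{-2b}/(2\pi)$ on $\mathcal A_b(R)$. □

### 6.8 Proof of Theorem 4.3

We use a perturbation orthogonal to polynomials, a standard device for mixtures (see Roueff and Rydén 2005). Let $f_0\in\mathcal A_b(R')$ be smooth, and choose $\phi_0$ with $f_0(\phi_0)>0$. By Lemma 6.1, there is $\tau>0$ such that, for $|\phi-\phi_0|\le2\tau$,

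$$f_0(\phi)\ge c,\qquad\mathbb E\big[e^{2\tau^2T_1/\sigma^2}\mid\phi_1=\phi\big]\le C.$$

Fix an integer $k\ge b+1$ and put, for $m>2k$,

$$g_m(x)=\cos(m\arccos x)\,(1-x^2)^{k-1/2}\,\mathbf 1_{\{|x|<1\}}.$$

By the orthogonality of Chebyshev polynomials, $g_m$ is orthogonal to the polynomials of degree less than $m-2k$. The substitution $x=\cos\vartheta$ shows that $g_m\in\mathcal C^{k-1}(\mathbb R)$, that $|g_m^{(j)}|\le Cm^j$ for $j\le k-1$, and that $\|g_m\|$ has a positive limit. By interpolation, the Sobolev norm of order $b$ of $g_m$ is $O(m^b)$. For a small fixed $c_0>0$, the function

$$f_1=f_0+c_0m^{-b}g_m\big((\cdot-\phi_0)/\tau\big)$$

is therefore a density in $\mathcal A_b(R)$, and $\|f_1-f_0\|^2\ge cm^{-2b}$.

The time $T_1$ is almost surely finite under every input. By Girsanov's theorem, the likelihood ratio of the stopped trajectory for the input $\phi_0+z$ against $\phi_0$ is

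$$\mathcal L(z)=\exp\Big(\frac{zW_1(T_1)}\sigma-\frac{z^2T_1}{2\sigma^2}\Big)=\sum_{j\ge0}\mathcal L_jz^j.$$

For complex $z=x+iv$ with $|z|\le2\tau$,

$$\mathbb E_{\phi_0}|\mathcal L(z)|=\mathbb E_{\phi_0+x}\big[e^{v^2T_1/(2\sigma^2)}\big]\le C.$$

Cauchy's formula gives $\mathbb E_{\phi_0}|\mathcal L_j|\le C(2\tau)^{-j}$. The total variation distance between the laws of one stopped trajectory under $f_0$ and $f_1$ is thus at most

$$C\sum_{j\ge m-2k}\tau^j\,\mathbb E_{\phi_0}|\mathcal L_j|\le C2^{-m}.$$

With $m=\lceil2\log N\rceil$, the distance between the laws of the $N$ trajectories tends to $0$. Le Cam's two-point inequality (Tsybakov 2009, Theorem 2.2) gives the first bound.

For a fixed window, replace $T_1$ by $T$. Then $\mathbb E_{\phi_0}|\mathcal L(z)|\le e^{T|z|^2/(2\sigma^2)}$ on $\mathbb C$, so $\mathbb E_{\phi_0}|\mathcal L_j|\le(C/j)^{j/2}$. The same argument applies with $m=\lceil3\log N/\log\log N\rceil$. □

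## 7 Appendix 2

### 7.1 Parabolic cylinder functions

The following facts are in Erdélyi et al. (1953, Chap. 8). The function $D_\nu(x)$ is entire in $(\nu,x)$ and solves $D_\nu''=(x^2/4-1/2-\nu)D_\nu$. For fixed $\nu$,

$$D_\nu(x)=x^\nu e^{-x^2/4}\big(1+O(|x|^{-2})\big),\qquad|x|\to\infty,\quad|\arg x|\le\pi/4. \tag{21}$$

By Cauchy's inequality, (21) gives $D_\nu'/D_\nu=-x/2+O(1/|x|)$ as $\operatorname{Re}x\to+\infty$ on a horizontal line. If $\nu$ is not a negative integer,

$$D_\nu(x)=\frac{\Gamma(\nu+1)}{\sqrt{2\pi}}\Big(e^{i\pi\nu/2}D_{-\nu-1}(ix)+e^{-i\pi\nu/2}D_{-\nu-1}(-ix)\Big). \tag{22}$$

### 7.2 The two-constants theorem

We use it in the following form (see Ransford 1995, Sect. 4.3).

**Theorem 7.1** *Let $\Omega\subset\mathbb C$ be a domain, $Z_0\subset\Omega$ a nondegenerate closed segment or disc, and $Z\subset\Omega$ a compact set. There are a compact set $Z'\subset\Omega$ and $\kappa\in(0,1)$ such that every $F$ holomorphic near $Z'$ satisfies*

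$$\sup_Z|F|\le\Big(\sup_{Z_0}|F|\Big)^\kappa\Big(\sup_{Z'}|F|\Big)^{1-\kappa}.$$

### 7.3 Discretization

Suppose that each $T_j$ is recorded with an error of at most $\delta_N$. Then $P_N$ moves by at most $\delta_N$ for the distance $d$. The proofs of Theorems 4.1 and 4.2 are therefore unchanged when $\delta_N=O(N^{-1/2})$.

## References

Abbring JH (2012) Mixed hitting-time models. Econometrica 80:783–819

Adusumilli K, Gu J, Tao J (2026) Empirical Bayes for compound adaptive experiments. arXiv:2609.17158

Alili L, Patie P, Pedersen JL (2005) Representations of the first hitting time density of an Ornstein–Uhlenbeck process. Stoch Models 21:967–980

Alvarez F, Borovičková K, Shimer R (2024) Decomposing duration dependence in a stopping time model. Rev Econ Stud 91:3151–3189

Baltazar-Larios F, Bladt M, Sørensen M (2024) Likelihood estimation for stochastic differential equations with mixed effects. arXiv:2408.17257

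Comte F, Genon-Catalot V, Samson A (2013) Nonparametric estimation for stochastic differential equations with random effects. Stoch Process Appl 123:2522–2551

Deely JJ, Kruse RL (1968) Construction of sequences estimating the mixing distribution. Ann Math Stat 39:286–288

Dion C (2016) Nonparametric estimation in a mixed-effect Ornstein–Uhlenbeck model. Metrika 79:919–951

Ditlevsen S, Lansky P (2005) Estimation of the input parameters in the Ornstein–Uhlenbeck neuronal model. Phys Rev E 71:011907

Erdélyi A, Magnus W, Oberhettinger F, Tricomi FG (1953) Higher transcendental functions, vol II. McGraw-Hill, New York

Lansky P, Ditlevsen S (2008) A review of the methods for signal estimation in stochastic diffusion leaky integrate-and-fire neuronal models. Biol Cybern 99:253–262

Meister A (2007) Deconvolving compactly supported densities. Math Methods Stat 16:63–76

Mullowney P, Iyengar S (2008) Parameter estimation for a leaky integrate-and-fire neuronal model from ISI data. J Comput Neurosci 24:179–194

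Picchini U, De Gaetano A, Ditlevsen S (2010) Stochastic differential mixed-effects models. Scand J Stat 37:67–90

Picchini U, Ditlevsen S, De Gaetano A, Lansky P (2008) Parameters of the diffusion leaky integrate-and-fire neuronal model for a slowly fluctuating signal. Neural Comput 20:2696–2714

Ransford T (1995) Potential theory in the complex plane. Cambridge University Press, Cambridge

Roueff F, Rydén T (2005) Nonparametric estimation of mixing densities for discrete distributions. Ann Stat 33:2066–2108

Siegert AJF (1951) On the first passage time probability problem. Phys Rev 81:617–623

Sjöstrand J (1982) Singularités analytiques microlocales. Astérisque 95

Tsybakov AB (2009) Introduction to nonparametric estimation. Springer, New York

Widder DV (1941) The Laplace transform. Princeton University Press, Princeton
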